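\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,xspace,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{infbn}{Theorem 1 (Informal)}
\newtheorem*{infan}{Theorem 2 (Informal)}

\newcommand{\Sph}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\sign}{sign}
\newcommand{\AP}{\textsc{Active-Perceptron}\xspace}
\newcommand{\MP}{\textsc{Modified-Perceptron}\xspace}
\newcommand{\PP}{\textsc{Passive-Perceptron}\xspace}

\title{Revisiting Active Perceptron:\\ A Short Proof of Efficient and Label-Optimal Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yan and Zhang proved that a Perceptron variant learns homogeneous halfspaces under the uniform distribution on the sphere from $\tilde O\big(\frac{d}{(1-2\eta)^2}\ln\frac1\epsilon\big)$ labels under $\eta$-bounded noise, and from $\tilde O(d\ln\frac1\epsilon)$ labels under adversarial noise of rate nearly $\epsilon$. We give one short, self-contained proof of both theorems, for the same algorithm with the same parameters. We read each label as a noisy comparison between the iterate and its reflection. The angle to the target then has negative drift on the whole sphere outside a small cap, and a single linear recursion yields the high-probability guarantee. The proof also shows that the initial halfspace may be arbitrary.
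\end{abstract}

\section{Introduction}

This paper concerns active learning of a homogeneous halfspace from noisy labels. A learner watches a stream of uniformly random points of the unit sphere and picks the ones it wants labeled. It has to recover the halfspace quickly and from few labels.

Yan and Zhang~\cite{YZ17} solved this problem with a nearly optimal number of labels. Their algorithm, \AP, takes a few lines to state, but its analysis is long. The analysis follows the cosine of the angle between the iterate and the target. In an epoch at scale $\theta$, the cosine is shown to grow in expectation while the angle lies in the window $[\frac14\theta,\frac53\theta]$. One must then prove that the angle leaves the window, that it leaves through the correct end, and that it does not climb back too far. A further procedure supplies an acute starting angle.

This raises a question: can the algorithm be analyzed without confining its trajectory to a window? We show that it can, by measuring progress with the angle itself.

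\subsection{Our Results}

We reprove the two main theorems of~\cite{YZ17}, which are Theorems 2 and 3 there. The notation $\tilde O$ hides logarithmic factors, including those in $1/\delta$.

\begin{infbn}
Under $\eta$-bounded noise and from any initial halfspace, \AP reaches disagreement $\epsilon$ with the target, with probability $1-\delta$. It uses $\tilde O\big(\frac{d}{(1-2\eta)^2}\ln\frac1\epsilon\big)$ labels, $\tilde O\big(\frac{d}{(1-2\eta)^3\epsilon}\big)$ unlabeled examples and $\tilde O\big(\frac{d^2}{(1-2\eta)^3\epsilon}\big)$ time.
\end{infbn}

\begin{infan}
Under $\nu$-adversarial noise with $\nu\le c\,\epsilon/(\ln\frac d\delta+\ln\ln\frac1\epsilon)$, for a small constant $c>0$, the same holds with $1-2\eta$ replaced by $1$.
\end{infan}

The formal statements lose no logarithmic factor against~\cite{YZ17}, and they cover the numerical constants chosen there. The whole proof is in Appendices~\ref{app:thm}--\ref{app:basic}. The only probability inequalities it imports beyond the elementary ones are Hoeffding's lemma and the Chernoff bound. Table~\ref{tab:comp} compares the two proofs.

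The same argument gives a little more. With one estimate changed, it removes the extra logarithmic factor from the label complexity and from the noise tolerance in high dimension (Appendix~\ref{app:wide}). The information-theoretic lower bound of~\cite{YZ17} is a separate result, which we do not reprove.

\begin{table}[t]
\centering\small
\caption{The two analyses of \AP. Here $\theta_t$ is the angle between the iterate and the target $u$.}
\label{tab:comp}
\smallskip
\begin{tabular}{lp{5.2cm}p{5.2cm}}
\toprule
Step & Yan and Zhang~\cite{YZ17} & This paper\\
\midrule
Progress measure & $\cos\theta_t$, inside a window & $\theta_t$, up to and including $\pi$\\
Expected progress & three conditional moments of $u\cdot x$, one of them truncated & Jensen's inequality; $\E|Z|$ and $\E Z^2$ for a coordinate $Z$ of the sphere\\
High probability & Azuma's inequality on all time intervals; three crossing times & one linear recursion; Markov's inequality\\
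Obtuse start & two extra runs and a hypothesis test & nothing extra\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Efficient Active Learning of Halfspaces.}
The reflection update goes back to~\cite{MS54,BFKV98}, and~\cite{DKM05} used it for active learning without noise. Noise-tolerant learners that precede~\cite{YZ17} include~\cite{ABL14,ABHZ16}.

Later work~\cite{ZSA20,ZL21,S21} treats much more general distributions with different algorithms. Those proofs combine a regret bound, martingale concentration, an averaging step and a separate initialization. Their label bounds are polylogarithmic in $1/\epsilon$, so they do not recover the theorems considered here. The stationary-point argument of~\cite{DKTZ20} is conceptually simple, but it is passive and its sample size grows as $\epsilon^{-4}$. For \AP itself we know of no proof besides the original, which the recent paper~\cite{BB25} invokes through a reduction.

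\paragraph{Drift Analysis.}
Turning negative drift into a tail bound through an exponential potential is Hajek's method~\cite{H82}. The work closest to ours in technique is that of Jeong, Needell and Rebrova~\cite{JNR24}. They apply a stopped version of this method to signed gradient steps for linear regression with Massart corruptions. Accepting a random step on the basis of a comparison is the principle of the $(1+1)$ evolution strategy, which has also been studied through drift~\cite{AAG18}. Inequality~\eqref{eq:hinge} below is Toponogov's comparison theorem for the sphere, a standard tool for Riemannian subgradient methods~\cite{FO98}.

\paragraph{Relation to the Original Proof.}
We keep the following from~\cite{YZ17}: the algorithm and the form of its parameters, the induction over epochs, the accounting for rejection sampling, and the use of Cauchy--Schwarz for adversarial noise. Expressing the signal as $1-2\eta$ times an absolute first moment is also done in~\cite{ZL21}. Our contribution is Lemma~\ref{lem:drift}, a drift bound that holds on the whole sphere and so lets Hajek's recursion run without any stopping.

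\section{Definitions and Settings}

Let $d\ge3$, $\epsilon\in(0,\frac12]$ and $\delta\in(0,1)$. A labeled example $(X,Y)$ has $X$ uniform on $\Sph^{d-1}\subset\R^d$ and $Y\in\{-1,+1\}$. The learner draws independent copies of $X$. When it queries a point $x$, it receives a fresh sample of $Y$ given $X=x$. The target is a unit vector $u$. For unit vectors $v,w$ we write $\theta(v,w)=\arccos(v\cdot w)$. This is a metric, and by rotational symmetry
\[
\P[\sign(v\cdot X)\ne\sign(u\cdot X)]=\theta(v,u)/\pi .
\]

\begin{definition}[Bounded Noise]
The noise is \emph{$\eta$-bounded}, where $0\le\eta<\frac12$, if $\P[Y\ne\sign(u\cdot x)\mid X=x]\le\eta$ for every $x$. In this model we put $\zeta=1-2\eta$.
\end{definition}

\begin{definition}[Adversarial Noise]
The noise is \emph{$\nu$-adversarial} if $\P[Y\ne\sign(u\cdot X)]\le\nu$. In this model we put $\zeta=1$.
\end{definition}

We abbreviate
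\[
k_0=\Big\lceil\log_2\frac1\epsilon\Big\rceil,\qquad
\delta_k=\frac{\delta}{k(k+1)},\qquad
\Lambda=\ln\frac d{\zeta^2}+\ln\frac1\delta+\ln\ln\frac1\epsilon .
\]

\section{Main Algorithm}

Algorithms~\ref{alg:ap} and~\ref{alg:mp} are those of~\cite{YZ17}. Every queried point has $w_t\cdot x_t>0$, so a mistake is the same as $y_t=-1$. The update is a reflection, so all iterates are unit vectors.

\begin{algorithm}[H]
\caption{\AP}\label{alg:ap}
\begin{algorithmic}[1]
\REQUIRE Unit vector $v_0$, sample sizes $\{m_k\}$, band widths $\{b_k\}$.
\FOR{$k=1,\dots,k_0$}
\STATE $v_k\gets$ \MP$(v_{k-1},m_k,b_k)$.
\ENDFOR
\RETURN $v_{k_0}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\MP}\label{alg:mp}
\begin{algorithmic}[1]
\REQUIRE Unit vector $w_0$, sample size $m$, band width $b$.
\FOR{$t=0,\dots,m-1$}
\STATE Draw unlabeled points until one of them, $x_t$, has $\frac b2\le w_t\cdot x_t\le b$. Query its label $y_t$.
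\STATE If $y_t=-1$, set $w_{t+1}\gets w_t-2(w_t\cdot x_t)x_t$. Otherwise set $w_{t+1}\gets w_t$.
\ENDFOR
\RETURN $w_m$.
\end{algorithmic}
\end{algorithm}

Write $\theta_t=\theta(w_t,u)$. The idea of the analysis is as follows. The reflection proposes a step of length about $b$ in a uniformly random direction. This step brings the iterate closer to $u$ exactly when $u\cdot x_t<0$. A correct label therefore accepts good steps and rejects bad ones, and a flipped label does the reverse. A random step changes the angle by about $b/\sqrt d$, so $\theta_t$ should fall by about $\zeta b/\sqrt d$ per label, however large it is. Lemma~\ref{lem:drift} makes this precise.

\section{Performance Guarantees}

Call $\{m_k\},\{b_k\}$ an \emph{admissible schedule} if there are numbers $L_k$ such that
\begin{equation}\label{eq:sched}
L_k\ge2\ln\frac{10^4d}{\zeta^2\delta_k},\qquad
b_k=\frac{\zeta\,\pi2^{-k}}{40L_k\sqrt d},\qquad
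m_k\ge\frac{3200\,dL_k}{\zeta^2},
\end{equation}
and both inequalities are tight up to a fixed constant factor. Such a schedule has
\[
m_k=\Theta\Big(\frac d{\zeta^2}\Big(\ln\frac d{\zeta^2}+\ln\frac k\delta\Big)\Big),\qquad
b_k=\Theta\Big(\frac{2^{-k}\zeta}{\sqrt d\,\ln(km_k/\delta)}\Big),
\]
as in~\cite{YZ17}. The explicit schedule of that paper is admissible (Appendix~\ref{app:const}).

\subsection{Bounded Noise}

\begin{theorem}[\AP under Bounded Noise]\label{thm:bn}
Let the noise be $\eta$-bounded, so that $\zeta=1-2\eta$. Run Algorithm~\ref{alg:ap} with an admissible schedule from any unit vector $v_0$. With probability at least $1-\delta$:
\begin{enumerate}
\item its output $v$ satisfies $\P[\sign(v\cdot X)\ne\sign(u\cdot X)]\le\epsilon$;
\item it queries $O\big(\frac{d\Lambda}{\zeta^2}\ln\frac1\epsilon\big)$ labels;
\item it draws $O\big(\frac{d\Lambda^2}{\zeta^3\epsilon}\big)$ unlabeled examples;
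\item it takes $O\big(\frac{d^2\Lambda^2}{\zeta^3\epsilon}\big)$ time.
\end{enumerate}
\end{theorem}

The statement in~\cite{YZ17} assumes $\theta(v_0,u)\le\frac\pi2$, and has an additional factor $\ln\frac1\epsilon$ in items 3 and 4.

\subsection{Adversarial Noise}

\begin{theorem}[\AP under Adversarial Noise]\label{thm:an}
Let the noise be $\nu$-adversarial, so that $\zeta=1$. Run Algorithm~\ref{alg:ap} with an admissible schedule from any unit vector $v_0$, and assume
\[
\nu\le\frac{10^{-6}\,\epsilon}{\max_{k\le k_0}L_k}=\Theta\Big(\frac{\epsilon}{\ln\frac d\delta+\ln\ln\frac1\epsilon}\Big).
\]
Then items 1--4 of Theorem~\ref{thm:bn} hold with probability at least $1-\delta$.
\end{theorem}

Both theorems rest on one lemma about a single epoch.

\begin{lemma}[One Epoch of \MP]\label{lem:epoch}
Let $\theta\in(0,\frac\pi2]$ and $\theta(w_0,u)\le2\theta$, and let
\[
L\ge2\ln\frac{10^4d}{\zeta^2\delta},\qquad
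b=\frac{\zeta\theta}{40L\sqrt d},\qquad
m\ge\frac{3200\,dL}{\zeta^2}.
\]
Let the noise be $\eta$-bounded, or $\nu$-adversarial with $\nu\le10^{-4}b\sqrt d$. With probability at least $1-\delta$, Algorithm~\ref{alg:mp} returns $w_m$ with $\theta(w_m,u)\le\frac\theta2$, and draws at most $\lceil1280\,mL/(\zeta\theta)\rceil$ unlabeled examples.
\end{lemma}

\section{Implications to Passive Learning}

The algorithm \PP of~\cite{YZ17} runs \AP on labeled examples and ignores the labels of rejected points. Its sample size is therefore the number of draws in item 3. Since excess error is at most disagreement with $u$, we recover Corollaries 1 and 2 of~\cite{YZ17}.

\begin{corollary}
Under the hypotheses of either theorem, with probability at least $1-\delta$, \PP attains excess error at most $\epsilon$ from $\tilde O\big(\frac d{\zeta^3\epsilon}\big)$ labeled examples in $\tilde O\big(\frac{d^2}{\zeta^3\epsilon}\big)$ time.
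\end{corollary}

\appendix

\section{Proofs of Theorems~\ref{thm:bn} and~\ref{thm:an}}\label{app:thm}

\begin{proof}
Apply Lemma~\ref{lem:epoch} to epoch $k$, conditionally on the past, with $\theta=\pi2^{-k}$ and confidence $\delta_k$. Its hypothesis $\theta(v_{k-1},u)\le2\theta$ is automatic for $k=1$, and for $k>1$ it holds if the previous epoch succeeded. In the adversarial model, $2^{-k}\ge\epsilon/2$ gives $10^{-4}b_k\sqrt d\ge10^{-6}\epsilon/L_k\ge\nu$, as required.

Since $\sum_k\delta_k\le\delta$, all epochs succeed with probability at least $1-\delta$. Then $\theta(v_{k_0},u)\le\pi\epsilon$, which is item 1. For $k\le k_0$ we have $L_k=O(\Lambda)$ and $m_k=O(d\Lambda/\zeta^2)$, which gives item 2. Epoch $k$ draws $O(2^kd\Lambda^2/\zeta^3)$ points, and summing over $k\le k_0$ gives item 3. Each point takes $O(d)$ time, which gives item 4.
\end{proof}

\section{Performance Guarantees of \MP}\label{app:epoch}

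We deduce Lemma~\ref{lem:epoch} from the following one-step estimate, proved in Appendix~\ref{app:drift}.

\begin{lemma}[Drift of the Angle]\label{lem:drift}
Let $0<b\le1/\sqrt d$. Let the noise be $\eta$-bounded, or $\nu$-adversarial with $\nu\le10^{-4}b\sqrt d$. Then $|\theta_{t+1}-\theta_t|\le3b$ always, and whenever $\theta_t>0$,
\[
\E[\theta_{t+1}-\theta_t\mid w_t]\le-\frac{\zeta b}{4\sqrt d}+\frac{9b^2}{2\theta_t}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Note that $b\le1/\sqrt d$. Put $r=\theta/L$ and $\gamma=(b/r)^2=\zeta^2/(1600d)$, and consider the potential $V_t=e^{\theta_t/r}$.

By Lemma~\ref{lem:drift}, the increment $(\theta_{t+1}-\theta_t)/r$ is at most $3\sqrt\gamma$ in absolute value. If $\theta_t\ge r$, its conditional mean is at most $-10\gamma+\frac92\gamma$, so Hoeffding's lemma gives
\[
\E[V_{t+1}\mid w_t]\le e^{-10\gamma+\frac92\gamma+\frac92\gamma}\,V_t=e^{-\gamma}V_t .
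\]
If $\theta_t<r$, then $V_{t+1}\le e^{1+3/40}<3$. Hence for every $t$,
\[
\E V_{t+1}\le e^{-\gamma}\,\E V_t+3 .
\]
Since $V_0\le e^{2L}$ and $\gamma m\ge2L$, iterating gives
\[
\E V_m\le e^{2L-\gamma m}+\frac3{1-e^{-\gamma}}\le4+\frac3\gamma\le\frac{5000d}{\zeta^2}.
\]
By Markov's inequality, $\P[\theta_m>\theta/2]\le e^{-L/2}\,\E V_m\le\delta/2$.

It remains to count draws. Whatever the past, each draw lands in the current band with the same probability $p$, and $p\ge b\sqrt d/16$ by Lemma~\ref{lem:sphere}. Thus $N=\lceil1280\,mL/(\zeta\theta)\rceil$ satisfies $Np\ge2m$. By the Chernoff bound, the probability that $N$ draws give fewer than $m$ accepted points is at most $e^{-m/4}\le\delta/2$.
\end{proof}

\section{Progress Measure Analysis}\label{app:drift}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Condition on $w=w_t$ and write $(x,y)=(x_t,y_t)$. Let $w'=w-2(w\cdot x)x$ be the proposed iterate, and put $\theta'=\theta(w',u)$ and $\Delta=\theta'-\theta_t$.

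\medskip\noindent\emph{The proposal is a step in a random direction.}
Write $x=w\sin\frac s2+z\cos\frac s2$, where $s=2\arcsin(w\cdot x)\in[b,3b]$. By symmetry, $z$ is uniform on the unit sphere of $w^\perp$ and independent of $s$. Then $w'=w\cos s-z\sin s$, so $|\Delta|\le\theta(w,w')=s\le3b$. This proves the first claim.

Write $u=w\cos\theta_t+\bar u\sin\theta_t$ with a unit vector $\bar u\perp w$ (any such vector if $\theta_t=\pi$). Put $Z=\bar u\cdot z$, a coordinate of a uniform point of $\Sph^{d-2}$. Then
\[
\cos\theta'=\cos\theta_t\cos s-Z\sin\theta_t\sin s
=\frac{1+Z}2\cos(\theta_t+s)+\frac{1-Z}2\cos(\theta_t-s).
\]
The function $\arccos^2$ is convex on $[-1,1]$, because its derivative at $\cos\alpha$ is $-2\alpha/\sin\alpha$, which decreases in $\alpha\in(0,\pi)$. Also $\arccos(\cos a)\le|a|$ for every real $a$. Therefore
\begin{equation}\label{eq:hinge}
\theta'^2\le\frac{1+Z}2(\theta_t+s)^2+\frac{1-Z}2(\theta_t-s)^2=\theta_t^2+2\theta_tsZ+s^2 .
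\end{equation}
As $\theta'^2\ge\theta_t^2+2\theta_t\Delta$, we obtain $\Delta\le sZ+9b^2/(2\theta_t)$.

\medskip\noindent\emph{The label is a noisy comparison.}
Since $\cos\theta'-\cos\theta_t=-2(w\cdot x)(u\cdot x)$ and $w\cdot x>0$, the numbers $\Delta$ and $u\cdot x$ have the same sign. Let $\sigma=+1$ if $y=\sign(u\cdot x)$, and $\sigma=-1$ otherwise. The proposal is accepted exactly when $y=-1$. So $\theta_{t+1}-\theta_t$ equals $\min(\Delta,0)$ if $\sigma=+1$, and $\max(\Delta,0)$ if $\sigma=-1$. In both cases it equals $\frac12(\Delta-\sigma|\Delta|)$, which is nondecreasing and $1$-Lipschitz in $\Delta$. We may therefore substitute the upper bound on $\Delta$:
\begin{equation}\label{eq:step}
\theta_{t+1}-\theta_t\le W+\frac{9b^2}{2\theta_t},\qquad\text{where } W=\frac s2\big(Z-\sigma|Z|\big).
\end{equation}

\medskip\noindent\emph{Taking expectations.}
We have $\E[sZ]=0$, so it suffices to show that $\E[\sigma s|Z|]\ge\zeta b/(2\sqrt d)$. We use Lemma~\ref{lem:sphere} for the moments of $Z$ and for the mass of the band.

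Under bounded noise, $\E[\sigma\mid x]\ge\zeta$, and so $\E[\sigma s|Z|]\ge\zeta b\,\E|Z|\ge3\zeta b/(4\sqrt d)$.

Under adversarial noise, conditioning on the band gives $\P[\sigma=-1]\le16\nu/(b\sqrt d)\le1/625$. By Cauchy--Schwarz,
\[
\E[\sigma s|Z|]\ge b\,\E|Z|-6b\sqrt{\P[\sigma=-1]\,\E Z^2}
\ge\Big(\frac34-\frac6{25}\Big)\frac b{\sqrt{d-1}}\ge\frac b{2\sqrt d}.\qedhere
\]
\end{proof}

\section{Basic Lemmas}\label{app:basic}

\subsection{Probability Inequalities}

We used two textbook facts~\cite[Chapter 4]{MU17}. \emph{Hoeffding's lemma}: if $|\xi|\le a$, then $\E e^\xi\le e^{\E\xi+a^2/2}$. \emph{The Chernoff bound}: if $B$ is binomial with mean $\mu$, then $\P[B\le\mu/2]\le e^{-\mu/8}$.

\subsection{The Uniform Distribution on the Sphere}

The next lemma is standard. We apply its first part with $n=d-1$ and its second with $n=d$.

\begin{lemma}\label{lem:sphere}
Let $Z$ be a coordinate of a uniform point of $\Sph^{n-1}$, where $n\ge2$. Then $\E Z^2=\frac1n$ and $\E|Z|\ge\frac3{4\sqrt n}$. If $n\ge3$ and $0<b\le1/\sqrt n$, then $\P[\frac b2\le Z\le b]\ge b\sqrt n/16$.
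\end{lemma}

\begin{proof}
Symmetry gives $\E Z^2=1/n$. A standard Gaussian vector $g\in\R^n$ has independent length and direction, so $\frac34\le\sqrt{2/\pi}=\E|g_1|=\E\|g\|\,\E|Z|\le\sqrt n\,\E|Z|$.

The density of $Z$ has the form $c(1-t^2)^{(n-3)/2}$. Integration gives $\E|Z|=2c/(n-1)$, so $c\ge\sqrt n/4$ for $n\ge3$. On $[0,1/\sqrt n]$ the density is at least $c(1-\frac1n)^{n/2}\ge c/2$, by Bernoulli's inequality. Multiplying by the length $b/2$ gives the claim.
\end{proof}

This completes the proof of Theorems~\ref{thm:bn} and~\ref{thm:an}.

\section{Choices of Schedule}

The proofs above do not depend on this appendix.

\subsection{The Original Constants}\label{app:const}

Put $A=(3200\pi)^3d/\zeta^2$ and $\ell_k=\ln(A/\delta_k)$. The schedule in Appendix C of~\cite{YZ17} has $m_k=\lceil A\ell_k\rceil$, and its $b_k$ has the form~\eqref{eq:sched} with $L_k=18000\pi^2\ln(m_k^2/\delta_k)$. From $A\le m_k\le(A/\delta_k)^2$ we get $2\ell_k\le L_k\le10^6\ell_k$. Since $(3200\pi)^3\ge3200\cdot10^6$, the schedule is admissible.

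The adversarial noise rate allowed there is at most $\epsilon/(384(600\pi)^4\ell_{k_0})$, because $k_0(k_0+1)\le A^3\ln^8\frac1\epsilon$. This is below $10^{-12}\epsilon/\ell_{k_0}$, so Theorem~\ref{thm:an} covers it.

\subsection{Wider Bands}\label{app:wide}

Hoeffding's lemma ignores the fact that $Z$ is typically of size $1/\sqrt d$. Using this fact gives a sharper schedule.

\begin{lemma}\label{lem:wide}
Lemma~\ref{lem:epoch} remains true if its condition on $L$ is replaced by $L\ge3+\frac{10}d\ln\frac{10^4}{\zeta^2\delta}$.
\end{lemma}

\begin{proof}
Keep $r$ and $\gamma$, and take $V_t=e^{\kappa\theta_t/r}$ with $\kappa=d/5$, so that $\kappa\gamma=\zeta^2/8000$. For a standard Gaussian $g\in\R^{d-1}$, Jensen's inequality gives $\E g_1^{2j}=\E\|g\|^{2j}\,\E Z^{2j}\ge(d-1)^j\,\E Z^{2j}$. Hence $\E\cosh(aZ)\le e^{a^2/(2(d-1))}$ for all real $a$.

Suppose $\theta_t\ge r$. The variable $W$ in~\eqref{eq:step} satisfies $\E W/r\le-10\gamma$ and $|W|/r\le3\sqrt\gamma\,|Z|$. Using $e^a\le a+2\cosh a-1$ and $\frac d{d-1}\le\frac32$, we get
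\[
\E e^{\kappa W/r}\le-10\kappa\gamma+2e^{1.35\kappa\gamma}-1\le1-7\kappa\gamma .
\]
By~\eqref{eq:step}, $\E[V_{t+1}\mid w_t]\le e^{(-7+\frac92)\kappa\gamma}V_t=e^{-\zeta^2/3200}V_t$. If instead $\theta_t<r$, then $V_{t+1}\le e^{d/4}$. Iterating as before,
\[
\E V_m\le e^{2\kappa L-dL}+e^{d/4}\Big(1+\frac{3200}{\zeta^2}\Big)\le\frac{5000\,e^{d/4}}{\zeta^2}.
\]
So $\P[\theta_m>\theta/2]\le e^{-dL/10}\,\E V_m\le\delta/2$. The count of draws is unchanged.
\end{proof}

Now use $L_k=3+\frac{10}d\ln\frac{10^4}{\zeta^2\delta_k}$ and $m_k=\lceil3200\,dL_k/\zeta^2\rceil$, with $b_k$ as in~\eqref{eq:sched}. The argument of Appendix~\ref{app:thm} shows that \AP reaches disagreement $\epsilon$, with probability at least $1-\delta$, from
\[
O\Big(\frac1{\zeta^2}\Big(d+\ln\frac{k_0}{\zeta\delta}\Big)\ln\frac1\epsilon\Big)
\]
labels, and that it tolerates adversarial noise $\nu\le10^{-6}\epsilon/L_{k_0}$. When $\ln\frac{k_0}{\zeta\delta}=O(d)$, the tolerated noise is a constant multiple of $\epsilon$. The label complexity is then $O\big(\frac d{\zeta^2}\ln\frac1\epsilon\big)$, which is the order of the lower bound in~\cite[Theorem 1]{YZ17}.

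\end{document}
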